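# One Error per Group: The Minimax Label Cost of Prediction-Powered GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered post-training corrects a cheap teacher with a few trusted labels. For GRPO, ABC-Align labels every rollout in a small number of groups, because the normalized advantage is nonlinear in the rewards. We determine how far any method can improve on this in the worst case. The task is to estimate the expected GRPO gradient from unlimited teacher-scored groups of size $G$ and $M$ trusted rewards in expectation, requested sequentially. Suppose that score vectors have norm at most one, rewards lie in $\{0,1/K,\dots,1\}$, the teacher errs on at most a fraction $\rho$ of rollouts on average, and the advantage stabilizer is at most $G^{-1/2}$. For $M\ge\max\{G,1/\rho\}$, the minimax mean-squared error is, up to absolute constants,

$$\frac{\min\{K^2,G\}\cdot\min\{1,\rho G\}}{M}.$$

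A teacher that averages one error per group therefore saves only a constant factor of labels in the worst case, for biased and unbiased methods alike. Whole-group labeling is rate-optimal when $\rho G\le1$ or $K^2\ge G$. Otherwise it loses a factor $\min\{\rho G,G/K^2\}$, which an exactly unbiased sequential estimator recovers. We also give the rate for every budget, every stabilizer in $[0,1]$, and every bound on the teacher's gradient bias.

## 1 Introduction

Group relative policy optimization (GRPO; Shao et al., 2024) samples $G$ rollouts for a prompt, standardizes their rewards within the group, and moves the policy toward those that scored above average. Trusted rewards, from a person or a strong verifier, are costly. A teacher model can score every rollout cheaply, but its mistakes bias the update.

Prediction-powered inference (PPI; Angelopoulos et al., 2023) removes such bias with a small trusted sample. ABC-Align (Frankel et al., 2026) carries the idea to GRPO. It labels all rollouts in $n$ groups and mixes trusted and teacher gradients with two tuned weights. Its analysis finds a variance floor $S/n$ for unbiased mixtures, where $S$ is a residual gradient variance, and shows that a biased mixture goes well below the floor when the teacher's bias is small.

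That analysis leaves two matters open. First, the floor concerns one linear family, and it counts groups, each of which costs $G$ labels. Labeling whole groups looks unavoidable, since each advantage depends on all $G$ rewards, and inverse-probability weighting of individual rewards does give a biased gradient (Li et al., 2026). Second, $S$ is a moment of the normalized gradient, so it does not say how accurate a teacher has to be. We therefore ask:

> *How many trusted rewards does a GRPO gradient require, and how accurate must a teacher be to lower that number?*

Normalization lets a single rollout control a group in two ways. A lone success among failures receives an advantage of order $\sqrt G$. On a finely graded scale, one unusually high reward also inflates the standard deviation and suppresses the signal from all other rollouts. We show that these two effects determine the minimax rate.

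Our results assume bounded score vectors, rewards in $[0,1]$, unlimited teacher-scored data, and a label budget that holds in expectation. They are worst-case statements, up to absolute constants.

1. **A lower bound for every learner.** We determine the minimax error as a function of the group size, reward resolution, stabilizer, teacher error rate, teacher bias and budget (Theorem 1). The lower bound allows bias and fully adaptive labeling. With a small stabilizer and a large budget, the teacher reduces the error by a factor $\max\{1,1/(\rho G)\}$, against the factor $1/\rho$ available for a linear target.

2. **The limit of whole-group labeling, and an estimator that passes it.** The ABC-Align family is minimax among methods that label whole groups (Theorem 2), but that restriction can cost a factor of order $G$. A sequential estimator attains the unrestricted rate. For binary rewards it is exactly unbiased, has bounded variance, and reads at most six labels per group on average, for every $G$.

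3. **Consequences for alignment.** With real-valued rewards, a small stabilizer and a large budget, a reward model improves the minimax rate only if its root-mean-square error is below the stabilizer (Corollary 2). The lower bound also limits the gradient norm reachable by any on-policy training procedure, with a constant that depends on the KL coefficient (Theorem 3).

## 2 Background and Problem Formulation

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Setup.** Fix a group size $G\ge2$, a stabilizer $\varepsilon\in[0,1]$, and a resolution $K\in\{1,2,\dots\}\cup\{\infty\}$. Rewards lie in $\mathcal Y_K=\{0,1/K,\dots,1\}$, with $\mathcal Y_\infty=[0,1]$.

A group has a public part $X$ and hidden trusted rewards $R\in\mathcal Y_K^G$. The public part contains the prompt, the rollouts, the teacher rewards $R^f\in\mathcal Y_K^G$, and the score vectors $J_1,\dots,J_G\in\mathbb R^d$. Here $J_i$ is the length-normalized gradient of the log-probability of rollout $i$. For a reward vector $r$ with mean $\bar r$, let

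$$\sigma(r)^2=\frac1G\sum_i(r_i-\bar r)^2,\qquad A_i(r)=\frac{r_i-\bar r}{\sigma(r)+\varepsilon},\qquad g(r)=\frac1G\sum_iA_i(r)J_i,$$

with $0/0=0$. Up to sign, $g$ is the on-policy advantage gradient used by Frankel et al. (2026). The KL term requires no labels, and we omit it until Section 4.3.

**Assumption 1 (Bounded scores).** $\|J_i\|\le1$ for all $i$.

This assumption is in force throughout. Since $\frac1G\sum_iA_i^2\le1$, it gives $\|g(r)\|\le1$. For a law $P$ of $(X,R)$, the target is $F=\mathbb E\,g(R)$, and its teacher version is $F^f=\mathbb E\,g(R^f)$.

**Teachers.** Let $e(r,r')$ be the fraction of coordinates in which $r$ and $r'$ differ. For $\rho\in(0,1]$ and $B\in(0,\infty]$, the class $\mathcal P(\rho,B)$ consists of all laws with

$$\mathbb E\,e(R,R^f)\le\rho,\qquad\|F-F^f\|\le B.$$

No independence within a group is assumed. Taking $B=\infty$ removes the bias constraint.

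**Learners.** A learner is told the law of $X$, so it knows $F^f$. It may draw independent groups and inspect their public parts for free. One label reveals one coordinate $R_i$ of one group. The learner may randomize, adapt, and return to earlier groups. It must use at most $M>0$ labels in expectation under every law in the class. Define

$$V^\star=\inf_{\widehat F}\ \sup_{P\in\mathcal P(\rho,B)}\mathbb E\|\widehat F-F\|^2 .$$

Let $V^\star_{\rm grp}$ be the same quantity for learners that label each group entirely or not at all.

**Prediction-Powered GRPO.** Let $g^n$ and $g^{n,f}$ be the averages of $g(R)$ and $g(R^f)$ over $n$ fully labeled groups. With unlimited unlabeled data, the ABC-Align estimator is

$$(1-a-b)\,g^{n,f}+a\,g^n+b\,F^f. \tag{1}$$

The choice $(a,b)=(0,1)$ uses the teacher alone, and $(1,1)$ is PPI. If the teacher's bias has norm exactly $B$, the best weights give error $B^2S/(nB^2+S)\asymp\min\{B^2,S/n\}$. Here $S$ is the variance of $g(R)$ that remains after regressing on $g(R^f)$.

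**Four parameters.** Our rates are expressed through

$$\Gamma=\min\{G,\varepsilon^{-2}\},\qquad\kappa=\min\{K^2,\Gamma\},\qquad\omega=\min\{1,\rho\Gamma\},\qquad\nu=\min\{1,\rho\kappa\}.$$

The number $\Gamma$ is an effective group size, and $\kappa$ will be the label cost of normalization. When $\Gamma=G$, the number $\omega$ bounds the probability that a group contains a teacher error. We also write $k=\min\{K,1/\varepsilon\}\ge1$, so that $\kappa=\min\{k^2,G\}$.

## 3 The Minimax Label Cost of GRPO

We first construct an estimator (Section 3.1), then a pair of hard instances (Section 3.2), and then show that the two match (Section 3.3). Proofs are in Appendix A.

### 3.1 A sequential audit estimator

A *pair* consists of independent uniform indices $I,I'\in\{1,\dots,G\}$. The variance and the numerator of $g$ are both averages over pairs:

$$\sigma(r)^2=\tfrac12\mathbb E(r_I-r_{I'})^2,\qquad \operatorname{cov}(r):=\tfrac12\mathbb E\big[(r_I-r_{I'})(J_I-J_{I'})\big]=(\sigma(r)+\varepsilon)\,g(r). \tag{2}$$

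The first lemma bounds how much teacher errors can move a group's gradient.

**Lemma 1 (Sensitivity).** For $r,r'\in\mathcal Y_K^G$ and $e=e(r,r')$,

$$\|g(r)-g(r')\|^2\le36\,\kappa\,e\min\{1,\Gamma e\}.$$

Consequently, on $\mathcal P(\rho,B)$ we have $\|F-F^f\|^2\le36\,\omega\nu$ and $\mathbb E\|g(R)-g(R^f)\|^2\le36\,\nu$.

See Appendix A.1 for a proof.

Estimating $1/(\sigma+\varepsilon)$ is expensive when $\sigma$ is small. In such a group, however, a random pair rarely shows a reward difference. Algorithm 1 pays for the denominator only after it has seen one. Its inner loop is the square-root Bernoulli factory of Wästlund (1999), in the form given by Mendo (2019).

> **Algorithm 1: Sequential audit of a reward vector $r$.**
>
> 1. Draw a pair and read $r_I,r_{I'}$. With probability $1-|r_I-r_{I'}|$, return $Y(r)=0$. Otherwise set $U=\operatorname{sign}(r_I-r_{I'})\,(J_I-J_{I'})/2$.
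> 2. Run independent trials until one succeeds, and let $W$ be their number. A trial succeeds at once with probability $\varepsilon/(1+\varepsilon)$. Otherwise it does the following for $t=1,2,\dots$:
>    - Draw and read a fresh pair. With probability $(r_I-r_{I'})^2/2$, end in success.
>    - If the trial has not ended, end in failure with probability $1/(2t)$.
> 3. Return $Y(r)=UW/(1+\varepsilon)$.

**Proposition 1 (Unbiasedness, cost and coupling).** Let $k<\infty$ and $r,r'\in\mathcal Y_K^G$. Then $\mathbb EY(r)=g(r)$ and $\mathbb E\|Y(r)\|^2\le4k$, and the algorithm reads at most $6k$ rewards in expectation. If the runs on $r$ and $r'$ use the same random numbers, then

$$\mathbb E\|Y(r)-Y(r')\|^2\le48\,k\min\{1,\Gamma e(r,r')\}.$$

See Appendix A.2 for a proof.

The run on $R^f$ costs no labels, so it can serve as a control variate. Using $n$ independent groups, set

$$\widehat F=F^f+\frac1n\sum_{j=1}^nZ_j,\qquad (Z,n)=\begin{cases}\big(Y(R)-Y(R^f),\ \lfloor M/(6k)\rfloor\big)&\text{if }k^2\le G,\\[2pt] \big(g(R)-g(R^f),\ \lfloor M/G\rfloor\big)&\text{if }k^2>G.\end{cases} \tag{3}$$

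**Proposition 2 (Error of the audit estimator).** If $M\ge6\kappa$, the estimator (3) is unbiased, uses at most $M$ labels in expectation, and satisfies

$$\mathbb E\|\widehat F-F\|^2\le\frac{576\,\kappa}{M}\ \mathbb E\min\{1,\Gamma e(R,R^f)\}.$$

See Appendix A.3 for a proof. The estimator does not need to know $\rho$ or $B$. Replacing $F^f$ by an average over $N$ further teacher-scored groups adds at most $1/N$ to its error.

### 3.2 A pair of hard instances

The instances come from an actual policy with one parameter $\theta\in[-1,1]$. Theorems 1 and 2 use only $\theta=0$.

**Policy.** A prompt has a public uniform sign $\varsigma\in\{\pm1\}$ and a hidden bit $z$. A rollout is one token $(u,v)\in\{0,1\}^2$ with independent coordinates, where

$$\Pr(u=1)=p:=\tfrac12+\tfrac{\varsigma\theta}{4},\qquad\Pr(v=1)=s.$$

Rollouts are drawn independently. The score is $J=\varsigma\,j(u)$, where $j(1)=1/(4p)$ and $j(0)=-1/(4(1-p))$. Since $p\in[1/4,3/4]$, Assumption 1 holds.

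**Rewards.** Each rollout carries a hidden, independent Bernoulli($\mu$) bit $\xi$, and is *faulty* if $z\xi=1$. The trusted and teacher rewards agree on every rollout that is not faulty. Fix a scale $m\in[1/\Gamma,1/\kappa]$ and put $L=10^6$.

- **Missed successes, used when $\kappa<3L$.** Take $\mu=m$ and $R^f=0$. A faulty rollout has trusted reward $u$. The bit $v$ plays no role.
- **Masking, used when $\kappa\ge3L$.** Take $\mu=Lm$ and $s=\kappa m$. Choose $h\in\mathcal Y_K\cap[\kappa^{-1/2},2\kappa^{-1/2}]$, which exists because $1/K\le\kappa^{-1/2}$. The teacher reward is $huv$. A faulty rollout has trusted reward $1$.

Under masking, the teacher sees small reward differences that are aligned with the score. The faults have no direction of their own, and they are about $\kappa$ times rarer than those differences. They nevertheless dominate the standard deviation and remove most of the gradient.

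Let $H_z(p)=\mathbb E\big[\frac1G\sum_iA_i(R)j(u_i)\mid z\big]$ and $\gamma(p)=H_0(p)-H_1(p)$.

**Lemma 2 (Gradient gap).** On $[1/4,3/4]$, the function $\gamma$ has constant sign and $|\gamma(p)|\ge c_0\sqrt{\kappa m}$, where $c_0>0$ is an absolute constant.

See Appendix A.4 for a proof.

For $0<q\le1/4$ and $0<\delta\le q/2$, define two laws $P_+$ and $P_-$ by

$$P_\pm(z=1\mid\varsigma)=q\pm\varsigma\delta.$$

They have the same public distribution. Let $Q_\pm$ be the laws of a learner's full transcript under them.

**Lemma 3 (Information per label).** If a learner uses at most $M$ labels in expectation under $P_+$, then

$$D_{\rm KL}(Q_+\|Q_-)\le120\,\mu\delta^2M/q.$$

This remains true if the learner may request ratings for arbitrarily many completions of a prompt, chosen in any way. If it labels only whole groups, one per prompt, then also $D_{\rm KL}(Q_+\|Q_-)\le13\,\delta^2M/(qG)$.

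See Appendix A.5 for a proof.

### 3.3 Minimax rates

**Theorem 1 (All learners).** Under Assumption 1, for all $G,K,\varepsilon,\rho,B,M$ as in Section 2 and every $d\ge1$,

$$V^\star\asymp\min\Big\{B^2,\ \omega\nu,\ \frac{\kappa\,\omega}{M}\Big\}.$$

The upper bound is attained by $F^f$ or by the estimator (3).

**Theorem 2 (Whole-group learners).** Under the same conditions,

$$V^\star_{\rm grp}\asymp\min\Big\{B^2,\ \omega\nu,\ \frac{G\,\nu}{M}\Big\}.$$

The upper bound is attained by (1) with $(a,b)=(0,1)$ or $(1,1)$.

See Appendix A.6 for both proofs.

The first two terms in each rate are the price of trusting the teacher, since $\omega\nu$ is the order of the largest squared bias compatible with error rate $\rho$. The last term is the price of an unbiased correction. In Theorem 2 it is the counterpart of the floor $S/n$, now valid for nonlinear and biased estimators too. Theorem 1 gives the floor that remains when the labeling design is also free. In neither case can a bias–variance trade-off improve on the better of the two endpoints by more than a constant in the worst case.

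## 4 Consequences for Prediction-Powered Alignment

Proofs for this section are in Appendix B.

### 4.1 Teacher-quality regimes

**Corollary 1 (The value of a teacher).** Let $B=\infty$ and $M\ge G/\omega$.

1. We have $V^\star\asymp\kappa\omega/M$, while the minimax error without a teacher is of order $\kappa/M$. The teacher thus reduces the error by a factor of order $\max\{1,1/(\rho\Gamma)\}$.
2. We have $V^\star_{\rm grp}\asymp G\nu/M$. If $\varepsilon\le G^{-1/2}$, then
$$V^\star_{\rm grp}/V^\star\asymp\max\big\{1,\min\{\rho G,\ G/K^2\}\big\}.$$

The table lists the order of $M$ times the minimax error under these conditions. The first three rows take $\varepsilon\le G^{-1/2}$, in which case $G/\omega=\max\{G,1/\rho\}$.

| Setting | No teacher | Teacher, whole groups | Teacher, any design |
|---|---|---|---|
| Binary rewards | $1$ | $\rho G$ | $\min\{1,\rho G\}$ |
| $K^2\le G$ | $K^2$ | $G\min\{1,\rho K^2\}$ | $K^2\min\{1,\rho G\}$ |
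| $K^2\ge G$, including real values | $G$ | $G\min\{1,\rho G\}$ | $G\min\{1,\rho G\}$ |
| $\varepsilon=1$, any $K$ | $1$ | $\rho G$ | $\rho$ |

**Good-teacher regime ($\rho G\le1$, first three rows).** The teacher helps by a factor $1/(\rho G)$, and whole-group PPI is rate-optimal. No method improves on the ABC-Align family by more than a constant.

**Bad-teacher regime ($\rho G\ge1$, first three rows).** Averaging Algorithm 1, or $g(R)$ when $K^2>G$, is rate-optimal without consulting the teacher at all. This regime includes teachers whose accuracy $1-1/G$ tends to one.

In the last row the denominator of the advantage stays in $[1,3/2]$, and the usual PPI rate $\rho/M$ returns. The loss of the teacher's value is therefore caused by normalization.

### 4.2 Real-valued reward models

For continuous scores, mean-squared error is a more natural measure of teacher quality than disagreement.

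**Corollary 2 (The stabilizer sets the required accuracy).** Let $K=\infty$, $0<\varepsilon\le G^{-1/2}$ and $\tau>0$. Replace $\mathcal P(\rho,B)$ by the class of laws with $\mathbb E\frac1G\sum_i(R_i-R_i^f)^2\le\tau^2$, and put $\omega_\tau=\min\{1,\tau^2/\varepsilon^2\}$. For $M\ge G/\omega_\tau$, the minimax error is of order $G\omega_\tau/M$, and whole-group PPI attains it.

When $\tau\ge\varepsilon$, this is the rate $G/M$ of having no teacher.

### 4.3 On-policy training

A training procedure need not estimate any particular gradient. The same lower bound nevertheless constrains its output. For a KL coefficient $\beta>0$, write the regularized GRPO gradient as

$$\Psi(\theta)=F(\theta)-\beta\,\nabla D_{\rm KL}(\pi_\theta\|\pi_0),$$

where the divergence is averaged over prompts.

**Theorem 3 (Lower bound for training).** Fix $G,K,\varepsilon,\rho,M$ and $\beta>0$. There are a policy family on $[-1,1]$ satisfying Assumption 1, a teacher, and two trusted reward laws with the following properties. Under both laws, the teacher's error rate is at most $\rho$ at every $\theta$, and $\Psi$ has a zero. Yet any procedure that uses at most $M$ labels in expectation and outputs $\widehat\theta\in[-1,1]$ satisfies, under one of the two laws,

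$$\mathbb E\,\Psi(\widehat\theta)^2\gtrsim\min\{1,\beta^2\}\,\min\Big\{\omega\nu,\ \frac{\kappa\,\omega}{M}\Big\}.$$

The procedure may take any number of steps, reuse labels, and have completions from any policy rated.

We do not prove a matching upper bound for training.

## 5 Related Work

**Prediction-powered training.** PPI (Angelopoulos et al., 2023) supplies the difference form of (3), and Shoham et al. (2025) apply that form to stochastic gradients. The closest work is Frankel et al. (2026), from which we take the GRPO setting and the separate normalization of each reward source. Zrnic and Candès (2024) choose which examples to label under an expected budget, with each example labeled in full. Dorner et al. (2025) limit the savings of unbiased evaluation when the judge is no more accurate than the model being judged. Our obstruction comes from normalization and persists for very accurate teachers.

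**Noisy rewards and audits in GRPO.** Li et al. (2026) study budgeted audits by a strong verifier. They show that inverse-probability weighting of individual rewards saturates under standard-deviation normalization, whereas reweighting a fully audited group stays unbiased. El Mansouri et al. (2025) correct rewards using flip rates. At $\theta=0$ our two laws have the same overall confusion matrix, so knowing that matrix does not avoid the lower bound. Xin (2026) measures within-group correlation of verifier errors. Such clustering is favorable in Proposition 2, which depends on how many groups contain an error. Liu et al. (2025) advocate removing the normalization for other reasons, and Zhou et al. (2026) develop the U-statistic view behind (2). We know of no earlier minimax rate for trusted labels in this setting.

**Nested expectations and mixtures of coins.** The target $F$ is a nested expectation, for which multilevel methods are the standard tool (Giles, 2015; Blanchet and Glynn, 2015). Adaptive sampling for such targets is studied by Wang et al. (2022) and in arXiv:2612.50848. Lee and Valiant (2021) prove fully adaptive lower bounds for mixtures of coins, and Lemma 3 is an elementary bound of that kind. The square-root factory and its expected cost are due to Wästlund (1999) and Mendo (2019). What is new here is the masking instance, the coupled audit estimator, and the joint dependence of the rate on teacher accuracy, group size, resolution and stabilizer.

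## 6 Conclusion

With bounded scores and a large budget, the minimax error of a prediction-powered GRPO gradient is of order $\kappa\omega/M$. Reward resolution raises the label cost quadratically, until the effective group size caps it. A teacher lowers the cost only once it makes fewer than one error per effective group. With a small stabilizer, the ABC-Align family is rate-optimal exactly when the teacher is about that accurate or the rewards are finely graded.

These results have three limits. They are worst-case, so a particular teacher may help much more. The constants are not optimized, so the rates do not rank methods at a small fixed size such as $G=8$. Finally, Algorithm 1 requests labels sequentially and meets its budget only in expectation.

# Appendix

## A Proofs for Section 3

Write $\alpha(r)=\mathbb E|r_I-r_{I'}|$ and $\sigma=\sigma(r)$. By (2), $\|\operatorname{cov}(r)\|\le\alpha(r)\le\sqrt2\,\sigma$. On the grid $\mathcal Y_K$ with $K<\infty$, we have $|r_I-r_{I'}|\le K(r_I-r_{I'})^2$, so $\alpha(r)\le2K\sigma^2$. Hence, for $r\in\mathcal Y_K^G$ and $k<\infty$,

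$$\alpha(r)\le2k\,\sigma(\sigma+\varepsilon),\qquad\|g(r)\|\le2k\sigma. \tag{4}$$

Any positive value of $e$ is at least $1/G$. Therefore $\min\{1,\Gamma e\}=\mathbf 1\{e>0\}$ whenever $\Gamma=G$.

### A.1 Proof of Lemma 1

Assume $e>0$. If $k^2>G$, then $\kappa=\Gamma=G$, and $\|g(r)-g(r')\|^2\le4\le4\kappa e$ proves the inequality.

Now let $k^2\le G$, so that $\kappa=k^2$. By symmetry, assume $\sigma\ge\sigma':=\sigma(r')$. We may assume $\sigma>0$, since otherwise both gradients vanish. By (2) and the linearity of $\operatorname{cov}$,

$$g(r)-g(r')=\frac{\operatorname{cov}(r-r')}{\sigma+\varepsilon}-g(r')\,\frac{\sigma-\sigma'}{\sigma+\varepsilon}. \tag{5}$$

*First term.* We have $\alpha(r-r')\le2\,\mathbb E|r_I-r'_I|\le2e$. A pair meets a coordinate of disagreement with probability at most $2e$, so Cauchy–Schwarz also gives

$$\alpha(r-r')\le\sqrt{2e}\cdot\sqrt2\,\sigma(r-r')\le2\sqrt e\,(\sigma+\sigma')\le4\sqrt e\,\sigma.$$

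The first term of (5) thus has norm at most $4\min\{\sqrt e,e/\varepsilon\}$.

*Second term.* By (4), its norm is at most $2k\sigma'(\sigma-\sigma')/(\sigma+\varepsilon)$. We have $\sigma-\sigma'\le\sigma(r-r')\le\sqrt e$. The pair formula for the variance gives $\sigma'(\sigma-\sigma')\le\sigma^2-\sigma'^2\le e$. So this norm is at most $2k\min\{\sqrt e,e/\varepsilon\}$.

Adding the two bounds and squaring gives $36k^2e\min\{1,e/\varepsilon^2\}$, which equals $36\kappa e\min\{1,\Gamma e\}$.

*Consequences.* Jensen's inequality gives $\mathbb E\min\{1,\Gamma e\}\le\omega$. By Cauchy–Schwarz,

$$\|F-F^f\|^2\le\big(\mathbb E\|g(R)-g(R^f)\|\big)^2\le36\,\kappa\rho\,\omega.$$

Also $\mathbb E\|g(R)-g(R^f)\|^2\le36\kappa\rho$. These are the stated bounds when $\kappa\rho\le1$. Otherwise $\omega=\nu=1$, and both quantities are at most $4$. ∎

### A.2 Proof of Proposition 1

If $\sigma=0$, the algorithm reads one pair and returns $0=g(r)$. Suppose $\sigma>0$.

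*One trial.* Each pass of the inner loop ends in success with probability $\sigma^2$, by (2). The loop reaches pass $t+1$ with probability

$$(1-\sigma^2)^t\prod_{i=1}^t\Big(1-\frac1{2i}\Big)=(1-\sigma^2)^t\binom{2t}{t}4^{-t}.$$

These probabilities sum over $t\ge0$ to $1/\sigma$. The loop therefore reads $1/\sigma$ pairs on average and succeeds with probability $\sigma^2/\sigma=\sigma$. A whole trial succeeds with probability $(\sigma+\varepsilon)/(1+\varepsilon)$ and reads $1/((1+\varepsilon)\sigma)$ pairs on average.

*Moments and cost.* Step 2 is reached with probability $\alpha(r)$. Given that it is reached, $W$ is geometric and independent of $U$, with

$$\frac{\mathbb EW}{1+\varepsilon}=\frac1{\sigma+\varepsilon},\qquad\frac{\mathbb EW^2}{(1+\varepsilon)^2}\le\frac2{(\sigma+\varepsilon)^2}.$$

Since $\mathbb E[U\,\mathbf 1\{\text{Step 2 is reached}\}]=\operatorname{cov}(r)$, we get $\mathbb EY(r)=g(r)$. Since $\|U\|\le1$, (4) gives

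$$\mathbb E\|Y(r)\|^2\le\frac{2\alpha(r)}{(\sigma+\varepsilon)^2}\le4k.$$

By Wald's identity and (4), the expected number of pairs is

$$1+\frac{\alpha(r)}{\sigma(\sigma+\varepsilon)}\le1+2k\le3k.$$

Each pair reads at most two rewards.

*Coupling.* If $e=0$, the two runs coincide. In all cases $\mathbb E\|Y(r)-Y(r')\|^2\le16k$. This proves the claim when $\Gamma=G$. It remains to prove the bound $48ke/\varepsilon^2$ for $\varepsilon>0$.

Call a pair *bad* if it contains a coordinate where $r$ and $r'$ differ. The runs are identical until a bad pair is drawn. Whether the run on $r$ draws another pair is decided before that pair is seen, and each pair is bad with probability at most $2e$. So a bad pair is ever drawn with probability at most $2e\cdot3k=6ke$.

Condition on the history up to and including the first bad pair. In each run, every later trial succeeds with probability at least $\varepsilon/(1+\varepsilon)$. The number of trials begun later, divided by $1+\varepsilon$, therefore has conditional second moment at most $2/\varepsilon^2$. There are two cases.

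- If the bad pair occurs in Step 1, each output has norm at most its own rescaled count.
- If it occurs in Step 2, the runs share $U$ and the number of trials already begun. Their outputs differ by $U$ times the difference of the two rescaled counts.

In both cases the conditional second moment of $Y(r)-Y(r')$ is at most $8/\varepsilon^2$. Multiplying by $6ke$ completes the proof. ∎

### A.3 Proof of Proposition 2

In both cases of (3), $\mathbb EZ=F-F^f$, the expected cost is at most $M$, and $n\ge1$. Put $\bar\omega=\mathbb E\min\{1,\Gamma e(R,R^f)\}$.

If $k^2\le G$, then $n\ge M/(12k)$ and $\mathbb E\|Z\|^2\le48k\bar\omega$. The error is at most $576k^2\bar\omega/M$, and $k^2=\kappa$.

If $k^2>G$, then $\kappa=\Gamma=G$, $n\ge M/(2G)$, and $\mathbb E\|Z\|^2\le4\Pr(e>0)=4\bar\omega$. The error is at most $8\kappa\bar\omega/M$. ∎

### A.4 Proof of Lemma 2

For any function $\phi$ on $\{0,1\}$,

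$$\mathbb E[\phi(u)j(u)]=\tfrac14\big(\phi(1)-\phi(0)\big). \tag{6}$$

Note also that $m\ge1/\Gamma$ implies $m\ge1/G$ and $\sqrt m\ge\varepsilon$.

**Step 1: two-level rewards.** Suppose $r_i=hu_iv_i$, with independent $v_i\sim$ Bernoulli($s$), where $1/G\le s\le1$, $h>0$ and $\varepsilon\le h\sqrt s$. We claim that

$$\mathbb E\Big[\frac1G\sum_iA_i(r)j(u_i)\Big]\ge\frac{\sqrt s}{80}. \tag{7}$$

By exchangeability, the left side equals $\mathbb E[A_1j(u_1)]$. If $v_1=0$, the rewards do not depend on $u_1$. So by (6) the left side equals

$$\frac s4\,\mathbb E\big[A_1(h,r_{-1})-A_1(0,r_{-1})\big].$$

Here $A_1(0,r_{-1})\le0$. Let $x$ be the fraction of entries equal to $h$ in $(h,r_{-1})$. Then

$$A_1(h,r_{-1})=\frac{h(1-x)}{h\sqrt{x(1-x)}+\varepsilon}\ge\frac{h(1-x)}{h\sqrt x+\varepsilon}.$$

The last expression is convex on $(0,1]$, being a product of nonnegative, decreasing, convex functions. Moreover,

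$$\mathbb Ex\le1/G+s\le2s,\qquad1-\mathbb Ex=(1-1/G)(1-sp)\ge1/8.$$

Jensen's inequality now bounds the left side of (7) below by

$$\frac s4\cdot\frac{h}{8(h\sqrt{2s}+\varepsilon)}\ge\frac{\sqrt s}{32(1+\sqrt2)}\ge\frac{\sqrt s}{80}.$$

**Step 2: missed successes.** Here $H_0=0$. When $z=1$, the rewards are $u_i\xi_i$, so (7) applies with $h=1$ and $s=m$. Since $\kappa<3L$,

$$-\gamma(p)\ge\frac{\sqrt m}{80}\ge\frac{\sqrt{\kappa m}}{80\sqrt{3L}}.$$

**Step 3: masking.** Here $1/G\le s\le1$, $\mu\le1/3$, $h\le1/2$, and $\sqrt m\le h\sqrt s\le2\sqrt m$. By (7), $H_0\ge\sqrt s/80$.

To bound $H_1$, condition on the vectors $v$ and $\xi$. Let $\mathcal S=\{i:v_i=1,\ \xi_i=0\}$. For $i\notin\mathcal S$, the rewards do not depend on $u_i$, so the $i$th term has conditional mean zero. Thus only the terms in $\mathcal S$ contribute.

Let $x$ now be the fraction of faulty rollouts, and let $\mathcal E=\{|x-\mu|\le\mu/2\}$. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le4/(\mu G)\le4/L$.

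*On $\mathcal E^c$.* By Cauchy–Schwarz, $\frac1G\sum_{i\in\mathcal S}|A_i|\le\sqrt{\bar v}$, where $\bar v$ is the mean of the $v_i$. Since $\bar v$ is independent of $\xi$, this event contributes at most $4\sqrt s/L$ to $H_1$.

*On $\mathcal E$.* Fix $i\in\mathcal S$ and let $r_i$ vary over $[0,h]$ with the other rewards fixed. A fraction $x\in[\mu/2,1/2]$ of the rewards equal $1$, and the rest are at most $1/2$. By (2), $\sigma^2\ge x(1-x)/4\ge\mu/16$ throughout. Hence

$$\frac{\partial A_i}{\partial r_i}=\frac{1-1/G}{\sigma+\varepsilon}-\frac{(r_i-\bar r)^2}{G\sigma(\sigma+\varepsilon)^2}\le\frac1\sigma\le\frac4{\sqrt\mu}.$$

By (6), the $i$th term has conditional mean at most $h/\sqrt\mu$. Since $\mathbb E|\mathcal S|\le sG$, this event contributes at most $sh/\sqrt\mu\le2\sqrt{s/L}$.

Combining the bounds,

$$\gamma(p)\ge\sqrt s\,\Big(\frac1{80}-\frac2{\sqrt L}-\frac4L\Big)\ge\frac{\sqrt{\kappa m}}{100}.$$

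The lemma holds with $c_0=1/(80\sqrt{3L})$. ∎

### A.5 Proof of Lemma 3

Let each label reveal whether the rollout is faulty. Together with the public data, this determines the reward, so the change can only increase the divergence. Public data and the learner's own randomness contribute nothing, and neither does rereading a label.

The likelihood factors over prompts. Given the history, the law of the next answer therefore depends only on the sign of the queried prompt and the earlier answers for it. If one of those answers was a fault, then $z=1$, and the next answer is Bernoulli($\mu$) under both laws.

Otherwise, suppose there were $t$ earlier answers, and put $w=(1-\mu)^t$. If the prior probability of $z=1$ is $y$, the next answer is a fault with probability

$$\lambda(y)=\frac{\mu yw}{1-y+yw}.$$

The two laws correspond to $y=q\pm\varsigma\delta$, and both values lie in $[q/2,3/8]$. On this interval,

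$$\frac{\mu qw}{2}\le\lambda(y)\le\frac38,\qquad0\le\lambda'(y)=\frac{\mu w}{(1-y+yw)^2}\le3\mu w.$$

If $w=0$, the two conditional laws agree. Otherwise, bounding KL divergence by $\chi^2$ divergence shows that this label contributes at most

$$\frac{(6\delta\mu w)^2}{(\mu qw/2)(5/8)}\le\frac{120\,\mu\delta^2}{q}.$$

Apply the chain rule to the transcript truncated after $T$ labels, and let $T\to\infty$. The total is at most this bound times the expected number of labels. The argument used neither the number of completions per prompt nor how they were chosen.

For a whole-group learner, reveal $z$ for every labeled group. Given $z$, the rewards have the same law under $P_+$ and $P_-$. Each labeled group then contributes at most

$$\frac{(2\delta)^2}{(q/2)(5/8)}\le\frac{13\,\delta^2}{q},$$

and at most $M/G$ groups are labeled in expectation. ∎

### A.6 Proofs of Theorems 1 and 2

**Upper bounds.** By Lemma 1, the estimator $F^f$ has error at most $\min\{B^2,36\omega\nu\}$.

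For Theorem 1, Proposition 2 gives error at most $576\kappa\omega/M$ when $M\ge6\kappa$. When $M<6\kappa$, we have $\kappa\omega/M\ge\omega\nu/6$, so $F^f$ suffices.

For Theorem 2, whole-group PPI with $n=\lfloor M/G\rfloor$ has error at most $72G\nu/M$ when $M\ge G$, by Lemma 1. When $M<G$, we have $G\nu/M\ge\omega\nu$, so $F^f$ suffices again.

**A two-point inequality.** We use Le Cam's method in the following form. Suppose $D_{\rm KL}(Q_+\|Q_-)\le1/2$, and let $x_+,x_-$ be real functions of the transcript with $|x_+-x_-|\ge2\Delta$ everywhere. Pinsker's inequality bounds the total variation distance by $1/2$, so

$$\mathbb E_+x_+^2+\mathbb E_-x_-^2\ge\int(x_+^2+x_-^2)\min\{dQ_+,dQ_-\}\ge\Delta^2. \tag{8}$$

**Choice of instance.** It suffices to treat $d=1$. In Section 3.2, take

$$m=\min\big\{\max\{\rho,1/\Gamma\},\,1/\kappa\big\},\qquad q=\tfrac14\min\{1,\rho/\mu\}.$$

Considering the cases $\rho\le1/\Gamma$ and $\rho>1/\Gamma$ shows that $\min\{1,\rho/m\}=\omega$ and $\omega m=\min\{\rho,1/\kappa\}$. Since $m\le\mu\le Lm$,

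$$q\ge\frac{\omega}{4L},\qquad\kappa\,\omega\,m=\nu. \tag{9}$$

Under either law and at every $\theta$, a rollout is faulty with probability $q\mu\le\rho$. Averaging over $z$, and writing $p=1/2+\varsigma\theta/4$, gives

$$F^f(\theta)=\mathbb E_\varsigma[\varsigma H_0(p)],\qquad F_\pm(\theta)=F^f(\theta)-q\,\mathbb E_\varsigma[\varsigma\gamma(p)]\mp\delta\,\mathbb E_\varsigma\gamma(p). \tag{10}$$

At $\theta=0$ this reads $F^f=0$ and $F_\pm=\mp\delta\gamma(1/2)$. Put $\gamma_0=|\gamma(1/2)|$. Both laws belong to $\mathcal P(\rho,B)$ as long as $\delta\le B/\gamma_0$.

**Lower bound in Theorem 1.** Take

$$\delta=\min\Big\{\frac B{\gamma_0},\ \frac q2,\ \sqrt{\frac{q}{240\,\mu M}}\Big\}.$$

Lemma 3 gives $D_{\rm KL}(Q_+\|Q_-)\le1/2$. Apply (8) with $x_\pm=\widehat F-F_\pm$ and $\Delta=\delta\gamma_0$. Using Lemma 2 and then (9),

$$V^\star\ge\frac{\delta^2\gamma_0^2}{2}\gtrsim\min\Big\{B^2,\ q^2\kappa m,\ \frac{q\kappa m}{\mu M}\Big\}\gtrsim\min\Big\{B^2,\ \omega\nu,\ \frac{\kappa\omega}{M}\Big\}.$$

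**Lower bound in Theorem 2.** Replace the last entry in the definition of $\delta$ by $\sqrt{qG/(26M)}$, and use the second bound of Lemma 3. The last term becomes $q\kappa mG/M\gtrsim G\nu/M$, by (9). ∎

## B Proofs for Section 4

### B.1 Proof of Corollary 1

The condition $M\ge G/\omega$ implies $M\ge\max\{\kappa,1/\rho\}$, and hence $\kappa\omega/M\le\omega\nu$. It also implies $G\nu/M\le\omega\nu$. Theorems 1 and 2 therefore reduce to their last terms.

Without a teacher, Theorem 1 with $\rho=1$ gives the lower bound $\kappa/M$. For the upper bound when $M\ge6\kappa$, average $Y(R)$ or $g(R)$ with the values of $n$ in (3). Proposition 1 and $\|g\|\le1$ give error at most $48\kappa/M$. When $M<6\kappa$, the estimate $0$ has error at most $1\le6\kappa/M$.

Finally, suppose $\Gamma=G$. Then

$$\frac{G\nu}{\kappa\omega}=\frac{\min\{G/\kappa,\ \rho G\}}{\min\{1,\rho G\}}.$$

This equals $1$ if $\rho G\le1$, and $\min\{G/\kappa,\rho G\}$ otherwise. Substituting $\kappa=\min\{K^2,G\}$ gives the stated ratio. ∎

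### B.2 Proof of Corollary 2

Both $\|\operatorname{cov}(r-r')\|$ and $|\sigma-\sigma'|$ are at most $\sigma(r-r')$. Identity (5), which holds for all $r,r'$ when $\varepsilon>0$, therefore gives $\|g(r)-g(r')\|\le2\sigma(r-r')/\varepsilon$. Hence $\mathbb E\|g(R)-g(R^f)\|^2\le4\omega_\tau$, and whole-group PPI has error at most $8G\omega_\tau/M$.

For the lower bound, take the two laws from the proof of Theorem 1 with $K=\infty$, stabilizer $G^{-1/2}$, $B=\infty$, and $\rho=\min\{1,\tau^2/(\varepsilon^2G)\}$. For these parameters, $\kappa=\Gamma=G$ and $\omega=\nu=\omega_\tau$.

Multiply all rewards by $\varepsilon\sqrt G\le1$. The scaled rewards with stabilizer $\varepsilon$ have the same advantages as the original rewards with stabilizer $G^{-1/2}$. The teacher's mean-squared error is now at most $\varepsilon^2G\rho\le\tau^2$. Every learner thus has error $\gtrsim\min\{\omega_\tau^2,G\omega_\tau/M\}$ under one of the scaled laws. This minimum equals $G\omega_\tau/M$ for $M\ge G/\omega_\tau$. ∎

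### B.3 Proof of Theorem 3

Use the construction in the proof of Theorem 1, with $B=\infty$. Give each prompt an additional public bit that makes it *active* with probability $\eta=\min\{1,\beta/4\}$, independently of everything else. Inactive prompts have the same policy, but all their trusted and teacher rewards are zero.

This multiplies $F_\pm$ by $\eta$. The teacher's error rate remains at most $\rho$. Labels on inactive prompts carry no information, so Lemma 3 still gives $D_{\rm KL}(Q_+\|Q_-)\le1/2$.

The derivative of the KL penalty is $\frac14\log\frac{2+\theta}{2-\theta}$, which equals $\pm\frac14\log3$ at $\theta=\pm1$. The advantage gradient is continuous in $\theta$ and has absolute value at most $\eta<\frac\beta4\log3$. So $\Psi_\pm(-1)>0>\Psi_\pm(1)$, and each of $\Psi_+$ and $\Psi_-$ has a zero.

The KL term is the same under both laws. By (10) and the constant sign in Lemma 2,

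$$|\Psi_+(\theta)-\Psi_-(\theta)|=2\eta\delta\,|\mathbb E_\varsigma\gamma(p)|\ge2\eta\,\delta\,c_0\sqrt{\kappa m}\qquad\text{for every }\theta\in[-1,1].$$

Apply (8) with $x_\pm=\Psi_\pm(\widehat\theta)$. Under one of the two laws,

$$\mathbb E\,\Psi(\widehat\theta)^2\ge\tfrac12\,\eta^2c_0^2\,\delta^2\kappa m\gtrsim\min\{1,\beta^2\}\min\Big\{\omega\nu,\ \frac{\kappa\omega}{M}\Big\},$$

where the last step uses the choice of $\delta$ and (9). ∎
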